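# Risk-Aware Smart Order Routing: Logarithmic Regret and the Price of Indivisible Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a trader who repeatedly splits an order across $d$ lit and dark venues, observes only her own executions, and is judged by the mean-variance of her realized profits. The known worst-case regret for this criterion is of order $T^{2/3}$, which is optimal for general bandits. We show that order routing can be exponentially easier, and we determine when. For divisible orders, arbitrary order books and arbitrary dependence between venues, the minimax regret is $\Theta(d\log T)$ if the risk tolerance $\rho$ is at least twice the range of the profit. Below this threshold it jumps to $\tilde\Theta(T^{2/3})$ for fixed $d$. Under the monotone mean-variance criterion it is logarithmic for every $\rho>0$. For $S\ge d$ indivisible lots and independent venues, the minimax regret at or above the threshold is $d+d\sqrt T/S+(dT/S^2)^{2/3}$ for $T\ge d^2$, up to logarithmic factors. Finer lots therefore enlarge the action space but reduce the regret.

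## 1 Introduction

An institution that sells a block of stock can use many trading venues. It must learn their liquidity from its own fills, and it wants its execution quality to be stable as well as high. Ji, Xu and Zhu (2022) cast this smart order routing (SOR) problem as a bandit problem with the objective

$$\xi_\pi(T)=\sum_{t=1}^T\Big(X_t-\frac1T\sum_{s=1}^TX_s\Big)^2-\rho\sum_{t=1}^TX_t, \tag{1}$$

where $X_t$ is the profit and loss (PnL) of policy $\pi$ in round $t$. They approximate the mean and variance of the PnL by linear functions of $O(d)$ features and obtain worst-case regret $\tilde O(dT^{2/3})$. The exponent matches the lower bound of Vakili and Zhao (2016) for two unrelated arms.

This leaves open how hard the routing problem itself is. There are two obstacles.

- **Challenge 1. Exploration Risk:** Two allocations can have equal mean-variance and different means. Alternating between them inflates (1), so a policy must commit early. This is the source of the $T^{2/3}$ rate.
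- **Challenge 2. Censored and Nonlinear Fills:** A dark pool fills an order only up to a hidden depth. The PnL is then not a low-degree polynomial of the allocation, and the trader does not see what a larger order would have earned.

We show that *diminishing returns*, a property shared by order books and dark pools, resolves both. PnL is normalized to $[0,1]$ throughout. Our contributions are the following.

- **Modeling:** Each venue is a random price ladder with an arbitrary distribution. This covers lit and dark pools together, with censored feedback.
- **Logarithmic Regret for Divisible Orders:** The Risk-Aware Newton (RIN) algorithm has regret $O(d\log T)$ for $\rho\ge2$ (Theorem 1). It needs no gap, density or covariance assumption. For monotone mean-variance, the bound holds for all $\rho>0$. The key fact is that nearly optimal allocations must have nearly equal means (Proposition 2).
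- **A Sharp Threshold:** The order $d\log T$ is optimal. For every $\rho\in(0,2)$, the minimax regret under (1) is $\tilde\Theta(T^{2/3})$ for fixed $d$ (Theorem 3).
- **The Price of Indivisibility:** For $S$ lots, independent venues and $\rho\ge2$, the polynomial-time Risk-Aware Lot Selection (RILOT) algorithm is optimal in $d$, $S$ and $T$ (Theorems 2 and 4). For $S\ge d$, up to logarithmic factors and an additive constant, the rates are:

| Horizon | $d^2\le T\le S^2$ | $S^2\le T\le d^2S^2$ | $T\ge d^2S^2$ |
|---|---|---|---|
| Minimax regret | $d$ | $d\sqrt T/S$ | $(dT/S^2)^{2/3}$ |

### 1.1 Related Literature

Sani, Lazaric and Munos (2012) introduced criterion (1) for stochastic bandits and proved a $T^{2/3}$ upper bound. Vakili and Zhao (2016) proved the matching lower bound. Their setting, with bounded rewards, is our case $S=1$. The closest work is Ji et al. (2022). Their Gaussian linear model and our ladder model do not contain one another, and their trader observes only the total PnL. Remark 1 treats that weaker feedback.

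For convex action sets, Cardoso and Xu (2019) study conditional value-at-risk. Du et al. (2021) obtain $\tilde O(\sqrt T)$ for the sum of per-round mean-covariance gaps of a portfolio under full information. That rate cannot be improved uniformly in the weight placed on variance, since weight zero is the risk-neutral problem. We hold $\rho$ fixed and control the realized variance.

Censored routing is studied by Ganchev et al. (2010), Agarwal, Bartlett and Dama (2010), and Laruelle, Lehalle and Pagès (2011), all with risk-neutral objectives. Greedy optimistic allocation appears in the first of these. The second observes that fills reveal a supergradient and obtains $O(\sqrt{T\log d})$ regret for divisible orders.

We use several known ideas:

- Monotone mean-variance is due to Maccheroni et al. (2009). We write it as an optimized certainty equivalent (Ben-Tal and Teboulle 2007).
- RIN uses the online Newton step (Hazan, Agarwal and Kale 2007), analyzed through a Bernstein condition on linearized losses as in Koolen, Grünwald and van Erven (2016).
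- Proposition 2(i) adapts the usual convexity argument for squared loss (Lee, Bartlett and Williamson 1998).
- The exchange argument for RILOT follows Kveton et al. (2014).
- The oscillating prior in Theorem 4 comes from lower bounds for deconvolution (Carroll and Hall 1988).

### 1.2 Organization

Section 2 gives the model. Sections 3 and 4 treat divisible and indivisible orders. Section 5 gives the lower bounds. Longer proofs are in the Online Companion.

## 2 Problem Formulation: Smart Order Routing

**Notations:** We write $x_+=\max(x,0)$ and $\|x\|_H^2=x^\top Hx$. The constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\rho$.

**Setup:** In each round the trader sells an order of size one across $d\ge2$ venues. Venue $j$ has a *price ladder* $p_{t,j}:(0,1]\to[0,1]$, which is non-increasing and left-continuous. The value $p_{t,j}(x)$ is the price earned at depth $x$, measured above a fallback price. For a lit pool it is the bid side of the book. For a dark pool it is a random price up to a random depth, and zero afterwards. The vectors $(p_{t,1},\dots,p_{t,d})$ are i.i.d. over $t$ with an unknown law. Let

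$$f_{t,j}(x)=\int_0^xp_{t,j}(u)\,du,\qquad f_t(a)=\sum_{j=1}^df_{t,j}(a_j).$$

For *divisible* orders the action set is the probability simplex $\mathcal A_\infty\subset\mathbb R^d$. For $S$ *indivisible* lots it is $\mathcal A_S=\mathcal A_\infty\cap S^{-1}\mathbb Z^d$. The function $f_t$ is concave and maps $\mathcal A_\infty$ into $[0,1]$.

The trader knows $T$. In round $t$ she chooses $A_t$, earns $X_t=f_t(A_t)$, and sees each $p_{t,j}$ only on $(0,A_{t,j}]$.

**Regret:** Let $\mu_a$ and $\sigma_a^2$ be the mean and variance of $f_t(a)$. Let $a_*$ minimize $\mathrm{MV}(a)=\sigma_a^2-\rho\mu_a$ over the action set. Put

$$\Delta_a=\mathrm{MV}(a)-\mathrm{MV}(a_*),\qquad\Gamma_a=\mu_a-\mu_{a_*},\qquad\mathcal R_\pi(T)=\mathbb E\,\xi_\pi(T)-T\,\mathrm{MV}(a_*).$$

This differs from the regret of Ji et al. (2022) by $\sigma_{a_*}^2\le1/4$. We write $\mathcal R^*_\infty(T)$ for the minimax regret on $\mathcal A_\infty$ over all laws. We write $\mathcal R_S^*(T)$ for the minimax regret on $\mathcal A_S$ over laws with independent venues.

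**Monotone Mean-Variance:** Completing the square gives $\xi_\pi(T)=\min_z\sum_t[(z-X_t)^2-\rho z+\rho^2/4]$. For small $\rho$, a trader can improve this score by discarding profit. The monotone criterion allows her to do so:

$$\xi^+_\pi(T)=\min_z\sum_{t=1}^T\big[(z-X_t)_+^2-\rho z+\rho^2/4\big].$$

Its regret is $\mathcal R_\pi^+(T)=\mathbb E\,\xi_\pi^+(T)-T\min_{a,z}\mathbb E[(z-f_1(a))_+^2-\rho z+\rho^2/4]$.

Let $b=1+\rho/2$. For a random variable $X\in[0,1]$, the derivative $2\mathbb E(z-X)_+-\rho$ is nonpositive at $z=\rho/2$ and nonnegative at $z=b$. So all these minima over $z$ are attained in $[\rho/2,b]$. If $\rho\ge2$, the positive part is inactive on that interval. Hence **$\mathcal R^+_\pi=\mathcal R_\pi$ for $\rho\ge2$.**

We will use the following decomposition. With $\bar\mu=T^{-1}\sum_t\mu_{A_t}$, let

$$D=\sum_t\mathbb E\Delta_{A_t},\qquad Q=\sum_t\mathbb E\Gamma_{A_t}^2,\qquad V=\sum_t\mathbb E(\mu_{A_t}-\bar\mu)^2 .$$

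**Proposition 1.** *Every policy satisfies $D+V-\sqrt Q-\frac14\le\mathcal R_\pi(T)\le D+Q$.*

*Proof.* Let $G=\sum_t\Gamma_{A_t}$ and $M=\sum_t(X_t-\mu_{A_t})$. Then
$$\xi_\pi(T)=\sum_t[(X_t-\mu_{a_*})^2-\rho X_t]-(G+M)^2/T,$$
so $\mathcal R_\pi=D+Q-\mathbb E(G+M)^2/T$. This gives the upper bound. For the lower bound, note that $Q-\mathbb EG^2/T=V$, $\mathbb EG^2\le TQ$ and $\mathbb EM^2\le T/4$. Cauchy–Schwarz gives $2\mathbb E|GM|/T\le\sqrt Q$. ∎

## 3 Risk-Aware Newton (RIN) Algorithm for Divisible Orders

In this section $\rho>0$ is arbitrary, and the venues may be dependent.

### 3.1 The Algorithm

**Additional Notations:** For $w=(a,z)$ define
$$U_t(w)=(z-f_t(a))_+,\qquad\ell_t(w)=U_t(w)^2-\rho z,\qquad F(w)=\mathbb E\ell_t(w).$$
All three functions are convex. Let $\mathcal W=\mathcal A_\infty\times[\rho/2,b]$. Let $w_*=(a_*,z_*)\in\mathcal W$ minimize $F$, so that in this section $a_*$ is optimal for the monotone criterion. Put $\mathcal E(w)=F(w)-F(w_*)$. Then $\mathcal E\ge0$ on all of $\mathcal A_\infty\times\mathbb R$. On $\mathcal W$ we have $0\le U_t\le b$, and $\ell_t$ varies by at most $b^2+\rho\le2b^2$.

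**Algorithm 1 (RIN).** Let $\mathcal W_T=\{(a,z)\in\mathcal W:\min_ja_j\ge1/(dT)\}$. Set $\eta=24b^2$ and $H_0=4b^2I$, and take any $w_1\in\mathcal W_T$. In round $t$:

1. Write $w_t=(A_t,z_t)$ and submit $A_t$.
2. With $U=U_t(w_t)$, form $g_t=\big(-2Up_{t,1}(A_{t,1}),\dots,-2Up_{t,d}(A_{t,d}),\,2U-\rho\big)$.
3. Set $H_t=H_{t-1}+g_tg_t^\top$.
4. Let $w_{t+1}$ be the $\|\cdot\|_{H_t}$-projection of $w_t-\eta H_t^{-1}g_t$ onto $\mathcal W_T$.

The vector $g_t$ is a subgradient of $\ell_t$ at $w_t$. It is observed because every venue receives a positive quantity.

### 3.2 Regret Analysis

The algorithm moves $z_t$, whereas the criterion uses a single $z$ for all rounds. The next proposition shows that this costs only a constant factor.

**Proposition 2 (Near-Optimality Implies Stability).** *For every $w=(a,z)\in\mathcal W$:*

*(i) $\mathbb E(U_t(w)-U_t(w_*))^2\le\mathcal E(w)$;*

*(ii) $\rho|z-z_*|\le4b\sqrt{\mathcal E(w)}$;*

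*(iii) $\mathcal E(a,z_*)\le40b^2\rho^{-2}\,\mathcal E(w)$.*

*Proof.* Write $U=U_t(w)$ and $U_*=U_t(w_*)$.

(i) For $s\in(0,1)$, convexity gives $0\le U_t(sw+(1-s)w_*)\le sU+(1-s)U_*$. Squaring and taking expectations,
$$0\le\mathcal E(sw+(1-s)w_*)\le s\,\mathcal E(w)-s(1-s)\,\mathbb E(U-U_*)^2 .$$
Divide by $s$ and let $s\to0$.

(ii) By definition, $\rho(z-z_*)=\mathbb E(U^2-U_*^2)-\mathcal E(w)$. By (i), the first term is at most $2b\sqrt{\mathcal E(w)}$ in absolute value. Also $\mathcal E(w)\le\sqrt2\,b\sqrt{\mathcal E(w)}$.

(iii) The function $\psi=\mathcal E(a,\cdot)$ is nonnegative on $\mathbb R$, and $\psi'$ is $2$-Lipschitz. Hence
$$\psi(z+h)\le\psi(z+h)+\psi(z-h)\le2\psi(z)+2h^2 .$$
Take $h=z_*-z$, then use (ii) and $2\le8b^2/\rho^2$. ∎

For $\rho\ge2$ we have $\mathcal E(a,z)=\Delta_a+(z-\mu_a-\rho/2)^2$ and $b\le\rho$. Part (ii) at $z=\mu_a+\rho/2$ then gives
$$\Gamma_a^2\le16\,\Delta_a\qquad\text{for all }a\in\mathcal A_\infty. \tag{2}$$
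So the ties described in Challenge 1 cannot occur.

**Proposition 3.** *RIN satisfies $\sum_{t\le T}\mathbb E\,\mathcal E(w_t)\le27b^2(d+1)\log(1+T)$.*

The proof is in Online Companion A.1. Choosing $z=z_*$ in the definition of $\xi^+$ gives $\mathcal R^+\le\sum_t\mathbb E\,\mathcal E(A_t,z_*)$. Propositions 2(iii) and 3 now yield our first result.

**Theorem 1.** *For every $\rho>0$ and every joint law of the ladders,*
$$\mathcal R^+_{\mathrm{RIN}}(T)\le1080\,b^4\rho^{-2}(d+1)\log(1+T).$$
*For $\rho\ge2$, the same bound holds for $\mathcal R_{\mathrm{RIN}}(T)$.*

**Remark 1 (Observing Only the Total PnL).** The value $\ell_t(w_t)$ is determined by $X_t$ and $z_t$. For convex losses with values in $[0,1]$ on a $d$-dimensional convex body, Bubeck, Eldan and Lee (2021) obtain expected regret $\mathrm{poly}(d,\log T)\sqrt T$ from function values alone. Run their algorithm on the rescaled losses $\ell_t$. Proposition 2(iii) gives $\mathcal R^+\lesssim\mathrm{poly}(d,\log T)\sqrt T$. So divisible orders beat $T^{2/3}$ under the feedback of Ji et al. (2022) as well.

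## 4 Risk-Aware Lot Selection (RILOT) Algorithm for Indivisible Orders

In this section the action set is $\mathcal A_S$, the venues are independent, and $\rho\ge2$.

### 4.1 The Algorithm

**Additional Notations:** Let $e=(j,k)$ denote the $k$th lot sent to venue $j$. We identify an allocation $a$ with its set of lots $\{(j,k):1\le k\le Sa_j\}$. Dropping the time index, the average price of lot $e$ is
$$P_e=S\big[f_j(k/S)-f_j((k-1)/S)\big],\qquad\text{and we put } v_e=\operatorname{Var}P_e.$$
Let $\mathrm{MV}_j(k)=\operatorname{Var}f_j(k/S)-\rho\,\mathbb Ef_j(k/S)$. The *marginal cost* of $e$ is $\lambda_e=S[\mathrm{MV}_j(k)-\mathrm{MV}_j(k-1)]$. By independence, $\mathrm{MV}(a)=S^{-1}\sum_{e\in a}\lambda_e$.

Let $h(x,x')=\frac12(x-x')^2-\frac\rho2(x+x')$. From two rounds with PnL curves $f_j$ and $f_j'$, form
$$Y_e=S\Big[h\big(f_j(\tfrac kS),f'_j(\tfrac kS)\big)-h\big(f_j(\tfrac{k-1}S),f'_j(\tfrac{k-1}S)\big)\Big].$$
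It is observed whenever $e$ is played in both rounds.

**Algorithm 2 (RILOT).** Let $L=\log(6dST^2)$ and $n=\min\{\lfloor T/2\rfloor,\lceil(dST)^{2/3}\rceil\}$. For blocks $\tau=1,\dots,n$:

1. Let $N_e$, $\bar Y_e$ and $\hat V_e$ be the count, mean and unbiased sample variance of the past samples of $Y_e$. Set $I_e=-\rho$ if $N_e\le1$. Otherwise set
$$I_e=\bar Y_e-\sqrt{2\hat V_eL/N_e}-\frac{7\rho L}{3(N_e-1)}.$$
2. Set $\tilde I_{j,k}=\max_{i\le k}I_{j,i}$. Let $A^\tau$ consist of the $S$ lots with the smallest $\tilde I_e$, with ties broken toward smaller $k$. This is a valid allocation.
3. Play $A^\tau$ twice, and record $Y_e$ for every $e\in A^\tau$.

In the remaining rounds, play one allocation $\hat a$ drawn uniformly from $A^1,\dots,A^n$.

Each block takes $O(dS\log(dS))$ operations.

### 4.2 Regret Analysis

The first lemma ties noise to curvature: a lot that is hard to estimate is well separated from its neighbors.

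**Lemma 1.** *We have $\mathbb EY_e=\lambda_e$, $Y_e\in[-\rho,0]$ and $\operatorname{Var}Y_e\le2\rho^2v_e$. Moreover,*
$$\lambda_{j,k+1}-\lambda_{j,k}\ge(v_{j,k}+v_{j,k+1})/S. \tag{3}$$

By (3), marginal costs are non-decreasing within each venue, so $a_*$ consists of $S$ cheapest lots. Choose $\lambda_*$ with $\lambda_e\le\lambda_*$ for $e\in a_*$ and $\lambda_e\ge\lambda_*$ for $e\notin a_*$. With $\gamma_e=|\lambda_e-\lambda_*|$,
$$S\Delta_a=\sum_{e\in a\triangle a_*}\gamma_e. \tag{4}$$

The next result is the lattice version of (2). Its rounding term does not grow with $d$.

**Proposition 4.** *Every $a\in\mathcal A_S$ satisfies $\Gamma_a^2\le4\Delta_a+S^{-2}$.*

**Proposition 5.** *RILOT satisfies $B:=\sum_{\tau\le n}\mathbb E\Delta_{A^\tau}\lesssim dL^2+d\sqrt{nL}/S$.*

These three statements are proved in Online Companion A.2–A.4.

To combine them, start from $\xi\le\sum_t[(X_t-\mu_{\hat a})^2-\rho X_t]$. Each round after $2n$ contributes $B/n$ to the regret. For the earlier rounds, put $Z=\sum_{t\le2n}(X_t-\mu_{a_*})$. Then
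$$\sum_{t\le2n}(X_t-\mu_{\hat a})^2\le\sum_{t\le2n}(X_t-\mu_{a_*})^2+4n\Gamma_{\hat a}^2+\frac{Z^2}{2n}.$$
Let $Q'=\sum_{t\le2n}\mathbb E\Gamma^2_{A_t}=2n\,\mathbb E\Gamma_{\hat a}^2$. As in the proof of Proposition 1, $\mathbb EZ^2/(2n)\le2Q'+\frac12$. Proposition 4 gives $Q'\le8B+2n/S^2$. Therefore
$$\mathcal R\le2B+5Q'+\tfrac12+TB/n\lesssim1+n/S^2+TB/n .$$

We always have $n/S^2\lesssim(dT/S^2)^{2/3}$. If $n=\lfloor T/2\rfloor$, then $TB/n\le3B$. Otherwise $T\ge d^2S^2$, so $n\ge S^2$ and
$$TB/n\lesssim L^2\,\frac{dT}{S\sqrt n}\le L^2(dT/S^2)^{2/3}.$$
This proves our second result.

**Theorem 2.** *Let $\rho\ge2$ and let the venues be independent. For all $d,T\ge2$ and $S\ge1$,*
$$\mathcal R_{\mathrm{RILOT}}(T)\lesssim\log^2(dST)\Big[d+\frac{d\sqrt T}S+\Big(\frac{dT}{S^2}\Big)^{2/3}\Big].$$

**Remark 2 (Large Action Spaces Help).** The number of allocations, $\binom{S+d-1}{d-1}$, grows with $S$, and the model has order $dS$ unknown marginal costs. Yet the polynomial part of the bound decreases in $S$. In particular, the regret stays $\tilde O(d)$ for all horizons up to $S^2$.

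## 5 Lower Bounds and Phase Transitions

All lower bounds below use independent venues. They hold even if the entire ladders are revealed after each round.

For $\rho\ge2$, combine Proposition 1 with (2) or with Proposition 4, and use $4\sqrt D\le D/2+8$. This gives
$$\mathcal R_\pi(T)\ge\tfrac12D+V-\sqrt T/S-9, \tag{5}$$
with $S=\infty$ for divisible orders. It remains to bound $D+V$ from below. In the next lemma, expectations also average over a prior on markets.

**Lemma 2 (Cost of Commitment).** *Let $n\le T$ and $\epsilon,K>0$. Suppose that*

*(a) $\mathbb E|\Gamma_{A_t}|\ge\epsilon$ for all $t\le n$, and*

*(b) $\mathbb E|\Gamma_{A_t}|\le\epsilon/2+K\,\mathbb E\Delta_{A_t}$ for all $t\le T$.*

*Then $D+V\ge\min\{T\epsilon/(4K),\,n\epsilon^2/16\}$.*

*Proof.* Suppose $D\le T\epsilon/(4K)$. Averaging (b) gives $\mathbb E|\bar\mu-\mu_{a_*}|\le3\epsilon/4$. By (a), $\mathbb E|\mu_{A_t}-\bar\mu|\ge\epsilon/4$ for $t\le n$. Jensen's inequality gives $V\ge n\epsilon^2/16$. ∎

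**Theorem 3 (Threshold in the Risk Tolerance).** *Let $d\ge2$.*

*(a) If $\rho\ge2$, then $\mathcal R_\infty^*(T)\ge c\,d\log(1+T/d^2)-C$. The same bound holds for the minimax monotone regret for every $\rho>0$.*

*(b) If $0<\rho<2$, then $cT^{2/3}-C\le\mathcal R^*_\infty(T)\le Cd^2T^{2/3}\sqrt{\log(dT)}$.*

Thus Theorem 1 is tight up to a constant factor once $T\ge\max(d^3,C)$.

**Theorem 4 (Price of Indivisibility).** *If $\rho\ge2$, $2\le d\le S$ and $T\ge d^2$, then*
$$\mathcal R_S^*(T)\ge c\Big[d+\frac{d\sqrt T}S+\frac1{\log d}\Big(\frac{dT}{S^2}\Big)^{2/3}\Big]-C .$$

The proofs are in Online Companion A.5 and A.6.

**Remark 3 (The Factor $d^{2/3}$).** The trader has to commit only to a mean PnL, which is a single number. It is therefore not enough to show that the best allocation is hard to find. We show that even the *number* of venues that deserve one more lot is almost as hard to learn.

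## 6 Conclusion

In order routing, the $T^{2/3}$ rate has two causes: a criterion that can prefer less profit to more, and shares that cannot be split. Without them, the minimax regret is logarithmic. The first cause takes effect exactly below $\rho=2$. The second takes effect only at horizons beyond about $S^2$. We have not determined the minimax rate for indivisible lots with dependent venues, or the dependence on $d$ when $\rho<2$.

# Online Companion

## A Omitted Proofs

### A.1 Proof of Proposition 3

Let $Z_t=\langle g_t,w_t-w_*\rangle$, and let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. For $p\in[0,1]^d$ and $a,a'\in\mathcal A_\infty$ we have $|\langle p,a-a'\rangle|\le1$. Hence $|Z_t|\le4b$.

**A Bernstein condition.** Write $Z_t=Y+N$, where $Y=\ell_t(w_t)-\ell_t(w_*)$. By convexity, $0\le N\le4b+2b^2\le6b^2$. We have $\mathbb E_tY=\mathcal E(w_t)$. By Proposition 2(i),
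$$\mathbb E_tY^2=\mathcal E(w_t)^2+\operatorname{Var}_t\big(U_t(w_t)^2-U_t(w_*)^2\big)\le(2b^2+4b^2)\,\mathcal E(w_t).$$
Therefore
$$\mathcal E(w_t)\le\mathbb E_tZ_t,\qquad\mathbb E_tZ_t^2\le2\mathbb E_tY^2+2\mathbb E_tN^2\le12b^2\,\mathbb E_tZ_t. \tag{6}$$

**The Newton potential.** Let $w^\circ=\big((1-\frac1T)a_*+\frac1{dT}\mathbf 1,\,z_*\big)\in\mathcal W_T$ and $Z_t^\circ=\langle g_t,w_t-w^\circ\rangle$. Then $|Z_t-Z_t^\circ|\le2b/T$. Projection does not increase the distance to $w^\circ$, so
$$\|w_{t+1}-w^\circ\|_{H_t}^2\le\|w_t-w^\circ\|^2_{H_{t-1}}+(Z_t^\circ)^2-2\eta Z_t^\circ+\eta^2g_t^\top H_t^{-1}g_t .$$
Next,
$$g_t^\top H_t^{-1}g_t=1-\frac{\det H_{t-1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t-1}}.$$
Since $\|g_t\|^2\le4b^2(d+1)$, these terms sum to at most $(d+1)\log(1+T)$. Also $\|w_1-w^\circ\|_{H_0}^2\le12b^2$.

Put $\Sigma=\sum_t\mathbb EZ_t$. By (6), $\sum_t\mathbb E(Z^\circ_t)^2\le24b^2\Sigma+8b^2=\eta\Sigma+8b^2$. Summing over $t$ gives
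$$2\eta(\Sigma-2b)\le20b^2+\eta\Sigma+\eta^2(d+1)\log(1+T).$$
Thus $\Sigma\le4b+1+24b^2(d+1)\log(1+T)\le27b^2(d+1)\log(1+T)$. The first inequality in (6) completes the proof. ∎

### A.2 Proof of Lemma 1

Fix a venue and drop $j$. Primes denote the second round. Since $\mathbb Eh(f(k/S),f'(k/S))=\mathrm{MV}_j(k)$, the estimate is unbiased. Put
$$q_k=P_k-P_k',\qquad W_k=f(k/S)-f'(k/S),\qquad\bar W_k=(W_k+W_{k-1})/2 .$$
Then $Y_k=q_k\bar W_k-\frac\rho2(P_k+P_k')$. As $|\bar W_k|\le1\le\rho/2$, we get $Y_k\in[-\rho,0]$. As $\mathbb Eq_k^2=2v_k$, we get $\operatorname{Var}Y_k\le4v_k+\rho^2v_k\le2\rho^2v_k$.

Finally, $\bar W_k=W_k-q_k/(2S)$ and $\bar W_{k+1}=W_k+q_{k+1}/(2S)$. Hence
$$Y_{k+1}-Y_k=\big(\tfrac\rho2-W_k\big)(P_k-P_{k+1})+\big(\tfrac\rho2+W_k\big)(P'_k-P'_{k+1})+\frac{q_k^2+q_{k+1}^2}{2S}.$$
The first two terms are nonnegative because ladders are non-increasing. Taking expectations gives (3). ∎

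### A.3 Proof of Proposition 4

Fix $j$ and let $k_*=Sa_{*,j}$. Define
$$\delta_j(k)=\mathrm{MV}_j(k)-\mathrm{MV}_j(k_*)-\lambda_*(k-k_*)/S,\qquad s_j(k)^2=\operatorname{Var}\big(f_j(k/S)-f_j(k_*/S)\big).$$
The number $S\delta_j(k)$ is the sum of $\gamma_e$ over the lots between $k_*$ and $k$. So $\delta_j$ is nonnegative and non-decreasing as $k$ moves away from $k_*$. Also $\sum_j\delta_j(Sa_j)=\Delta_a$.

Suppose first that $k+k_*$ is even. The quadratic $h$ is non-increasing in each argument on $[0,1]^2$, and $f_j$ is concave. Hence
$$\mathrm{MV}_j\big(\tfrac{k+k_*}2\big)\le\tfrac12\mathrm{MV}_j(k)+\tfrac12\mathrm{MV}_j(k_*)-\tfrac14s_j(k)^2 .$$
Since $\delta_j\ge0$ at the midpoint, $s_j(k)^2\le2\delta_j(k)$. If $k+k_*$ is odd, move $k$ one step toward $k_*$, which changes $s_j$ by at most $1/(2S)$. In both cases, $s_j(Sa_j)\le\sqrt{2\Delta_a}+1/(2S)$.

The variable $f_j(a_j)+f_j(a_{*,j})$ has standard deviation at most $(a_j+a_{*,j})/2$, and these bounds sum to one. By independence and Cauchy–Schwarz,
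$$|\sigma_a^2-\sigma_{a_*}^2|\le\sum_js_j(Sa_j)\,\frac{a_j+a_{*,j}}2\le\sqrt{2\Delta_a}+\frac1{2S}.$$
Now $\rho\Gamma_a=\sigma_a^2-\sigma_{a_*}^2-\Delta_a$ and $\Delta_a\le\rho+\frac14$. Thus, for $\rho\ge2$,
$$\Gamma_a^2\le3\rho^{-2}\big[(\rho+\tfrac94)\Delta_a+\tfrac1{4S^2}\big]\le4\Delta_a+S^{-2}.\qquad∎$$

### A.4 Proof of Proposition 5

We use Theorems 4 and 10 of Maurer and Pontil (2009). Take $N\ge2$ i.i.d. samples from an interval of length $\rho$, with sample variance $\hat V$. With probability at least $1-6e^{-L}$,
$$|\bar Y-\mathbb EY|\le\sqrt{2\hat VL/N}+\frac{7\rho L}{3(N-1)},\qquad\sqrt{\hat V}\le\sqrt{\operatorname{Var}Y}+\rho\sqrt{\frac{2L}{N-1}}.$$

Whether a lot is sampled is decided before each block, so its successive samples are i.i.d. Take a union bound over the $dS$ lots and all $N\le T$, and apply Lemma 1. With probability at least $1-1/T$, in every block,
$$\lambda_e-\varepsilon_e(N_e+1)\le I_e\le\tilde I_e\le\lambda_e,\qquad\varepsilon_e(m):=C_0\big(\sqrt{v_eL/m}+L/m\big).$$
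Here $C_0$ depends only on $\rho$, and the last inequality uses that $\lambda_{j,k}$ is non-decreasing in $k$. The complementary event adds at most a constant to $B$. We work on the good event.

In block $\tau$, match each $e\in A^\tau\setminus a_*$ with a distinct $e'\in a_*\setminus A^\tau$. The selection rule gives $\tilde I_e\le\tilde I_{e'}\le\lambda_{e'}$. So if this is the $m$th block that uses $e$,
$$\gamma_e\le\lambda_e-\lambda_{e'}\le\varepsilon_e(m). \tag{7}$$
Let $n_e$ be the number of blocks that use $e$. Summing (7),
$$S\sum_\tau\Delta_{A^\tau}\lesssim dSL^2+\sum_{e\notin a_*}\sqrt{v_eLn_e}. \tag{8}$$

Fix a venue, and list its lots outside $a_*$ in increasing depth as $e_1,e_2,\dots$. There are three cases.

- The lot $e_1$ contributes at most $\sqrt{nL}$ to the last sum.
- Lots with $v_en_e\le L$ contribute at most $SL$ together.
- Every other lot has $v_e\ge1/T$. By (7) with $m=n_e$, it also has $\gamma_e\le2C_0\sqrt{v_eL/n_e}$. It therefore contributes at most $2C_0Lv_e/\gamma_e$.

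By (3), $S\gamma_{e_i}\ge v_{e_2}+\dots+v_{e_i}$. Let $u_1,u_2,\dots$ be the variances of the lots in the third case, in order. The sum of $v_e/\gamma_e$ over those lots is at most
$$S\sum_i\frac{u_i}{u_1+\dots+u_i}\le S\big(1+\log(ST)\big).$$
So each venue contributes $\lesssim\sqrt{nL}+SL^2$ to (8). Sum over the venues and divide by $S$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Let $\chi$ be the density $4\cos^2(2\pi u)$ on $[-\frac14,\frac14]$. Let $s^2$ be its variance and $J<\infty$ its Fisher information for location.

Give venue $j$ the flat ladder $p_{t,j}\equiv\frac12+\vartheta_j+\zeta_{t,j}$, with independent $\zeta_{t,j}\sim\chi$. For $i\le d/2$ set $\vartheta_{2i-1}=-\vartheta_{2i}=\theta_i$. Set $\vartheta_d=0$ if $d$ is odd. Under the prior, the $\theta_i$ are independent draws from $\chi$ multiplied by $8s^2/(\rho d)$. All prices lie in $[0,1]$. On the simplex,
$$\mathrm{MV}(a)=s^2\|a-a^\theta\|^2+\text{const},\qquad a^\theta=\frac{\mathbf 1}d+\frac{\rho\,\vartheta}{2s^2}\in\mathcal A_\infty .$$

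The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error of any estimator from below by the reciprocal of the sum of the sample and prior Fisher informations. For $\theta_i$ before round $t$, this sum is $2(t-1)J+J(\rho d/8s^2)^2$. Apply it to the estimator $2s^2(A_{t,2i-1}-1/d)/\rho$ and sum over $i$:
$$\mathbb E\|A_t-a^\theta\|^2\gtrsim\frac d{t+d^2}. \tag{9}$$
Hence $D\gtrsim d\log(1+T/d^2)$, and (5) gives the claim for $\rho\ge2$.

For the monotone criterion with $\rho<2$, take the market built for tolerance $2$ and multiply all prices by $\rho/2$. Then $\xi^+=\xi$, and the regret is multiplied by $\rho^2/4$.

**Part (b), lower bound.** Fix $v\in(\rho/2,1)$. Venues $2,\dots,d$ pay zero. Venue 1 has the ladder
$$p(x)=\kappa+\alpha\,\zeta\,\mathbf 1\{x\le v\},\qquad\alpha=1-\kappa,\qquad\zeta\sim\mathrm{Bernoulli}(q).$$
As a function of $x=a_1$, the mean-variance is
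$$M_q(x)=\alpha^2q(1-q)(x\wedge v)^2-\rho\alpha q\,(x\wedge v)-\rho\kappa x .$$
On $[v,1]$ it has slope $-\rho\kappa$. On $[0,v]$ it is a parabola with vertex
$$x_q=\frac{\rho(\alpha q+\kappa)}{2\alpha^2q(1-q)}\ge\max\Big\{\frac\rho2,\frac{\rho\kappa}{2q}\Big\}.$$
When $x_q\le v$, put
$$H=M_q(1)-M_q(x_q)=\alpha^2q(1-q)(v-x_q)^2-\rho\kappa(1-v).$$

Take $q$ small. At $\kappa=0$ we have $x_q<v$ and $H>0$. As $\kappa$ increases, $x_q$ increases and reaches $v$ at some $\kappa\le2q/\rho$, where $H<0$. So some $\kappa\in(0,2q/\rho)$ has $H=0$ and $x_q<v$. At that point the envelope theorem gives
$$\partial_qH=\alpha(v-x_q)\big[\alpha(1-2q)(v+x_q)-\rho\big].$$
This is positive for small $q$, because $v+x_q\ge v+\rho/2>\rho$ and $\alpha\ge1-2q/\rho$. Fix such a pair $(q_0,\kappa)$.

Let $q=q_0\pm\delta$ with equal probabilities, where $\delta=T^{-1/3}$ and $T$ is large. The optimum $x_*$ is $x_q<v$ for the plus sign and $1$ for the minus sign. On the piece, $[0,v]$ or $[v,1]$, that contains $x_*$, the gap is $\gtrsim(x-x_*)^2$. On the other piece it is at least $|H|\gtrsim\delta$. Thus in both markets
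$$\Delta_a\gtrsim\delta(x-x_*)^2,\qquad\kappa|x-x_*|\le|\Gamma_a|\le|x-x_*|.$$

Take $n=\lfloor c\delta^{-2}\rfloor$ with $c$ small. By Pinsker's inequality, the two laws of the first $n$ rounds are within total variation $1/2$. The two optima are at least $1-v$ apart, so $\mathbb E|A_{t,1}-x_*|\ge(1-v)/4$ for $t\le n$. Condition (a) of Lemma 2 therefore holds with $\epsilon=\kappa(1-v)/4$.

Since $|\Gamma_a|\le\epsilon/2+\Gamma_a^2/(2\epsilon)$, condition (b) holds with $K\asymp1/\delta$. Hence $D+V\gtrsim T^{2/3}$. Proposition 1 with $Q\le T$ gives the lower bound.

**Part (b), upper bound.** Let $n=\lceil T^{2/3}\rceil$. We explore in two stages. If they do not fit in $T$ rounds, the claimed bound is trivial.

First send the whole order to each venue for $n$ rounds. This gives unbiased estimates of $\mathbb Ef_j(x)$ and $\mathbb Ef_j(x)^2$ for all $x$.

Then spend $n$ rounds on each pair $j<k$. In each, send $u$ to venue $j$ and $1-u$ to venue $k$, with a fresh uniform $u\in(0,1)$. For $x+y\le1$, the variable
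$$\mathbf 1\{u\le x\}\,p_j(u)f_k(y)\in[0,1]$$
is observed, because $u\le x$ implies $y\le1-u$. Its mean is $\mathbb E[f_j(x)f_k(y)]$.

Apply Hoeffding's inequality and a union bound over $x,y\in T^{-1}\mathbb Z$. With probability at least $1-1/T$, the plug-in estimate of $\mathrm{MV}$ has error $\lesssim d^2\sqrt{\log(dT)/n}$ uniformly on the grid $\mathcal A_T$. Commit to its minimizer $\hat a$.

Rounding $a_*$ to the grid costs $\lesssim d/T$ per round. From $\xi\le\sum_t[(X_t-\mu_{\hat a})^2-\rho X_t]$, the regret is $\lesssim d^2n+d^2T\sqrt{\log(dT)/n}$. ∎

### A.6 Proof of Theorem 4

Put $x=T/S^2$. For each of the three terms we give a prior under which $D+V$ is at least of that order.

**The market.** Let $r=d-1$, $k=\lfloor S/r\rfloor$ and $\alpha=(2k-1)/(64\rho S)$. Then $\alpha\asymp1/d$ and $\alpha\le1/64$.

Venue $d$ pays $\frac12$ at every depth. For $j\le r$, let $\zeta_{t,j}=\operatorname{sign}(\vartheta_j+G_{t,j})$ with independent standard normal $G_{t,j}$. Its mean is $\theta_j=2\Phi(\vartheta_j)-1$, where $\Phi$ is the normal distribution function. We reveal $\vartheta_j+G_{t,j}$ to the trader after each round.

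Set $\lambda_*=-\rho/2$, the marginal cost at venue $d$. The lots of venue $j\le r$ have the prices below. For $i\le k$, the variance part of the marginal cost of lot $i$ is $(1-\theta_j^2)(2i-1)/(64S)$, which gives the last column.

| Lot | Price | $\lambda_e-\lambda_*$ |
|---|---|---|
| $i<k$ | $\frac78+\frac18\zeta_{t,j}$ | $\le-\rho/5$ |
| $i=k$ (the *marginal lot*) | $\frac12+\alpha+\frac18\zeta_{t,j}$ | $-\rho\theta_j(\frac18+\alpha\theta_j)$ |
| $i>k$ | $0$ | $\rho/2$ |

So $a_*$ takes all lots with $i<k$, takes the marginal lot exactly when $\vartheta_j>0$, and sends the rest to venue $d$. This is feasible because $rk\le S$. Formula (4) holds, with $\gamma_{j,k}\ge\rho|\theta_j|/10$.

**The term $d\sqrt x$.** Let $\vartheta_j=\pm T^{-1/2}$ with independent fair signs. Any test for a sign based on $T$ observations errs with probability at least $\Phi(-1)$. So in every round each marginal lot lies in $A_t\triangle a_*$ with at least this probability. By (4), $D\gtrsim d\sqrt T/S$.

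**The term $d$.** If $S\le C_1d$, then $d\le C_1d\sqrt x$ because $T\ge d^2$, and the previous bound suffices. Otherwise use the market of Theorem 3(a). Some point of $\mathcal A_S$ is within $1/S$ of $a^\theta$ in every coordinate. By (9), $\mathbb E\Delta_{A_t}\ge c/d-d/S^2$ for $t\le d^2$. For a large constant $C_1$ this gives $D\gtrsim d$.

**The term $(dx)^{2/3}/\log d$.** If $T\le C_2d^2S^2$, this term is $\lesssim d\sqrt x$. So assume $T>C_2d^2S^2$ for a large constant $C_2$, and let $n=\lceil(dST)^{2/3}\rceil$. Then $C_2^{2/3}d^2S^2\le n\le T$.

*The prior.* Draw a fair sign $\nu$. Given $\nu$, let $\vartheta_j=u_j/\sqrt n$, where the $u_j$ are i.i.d. with density
$$\varphi(u)\,(1+\nu\sin\omega u).$$
Here $\varphi$ is the standard normal density and $\omega\ge1$. Unconditionally, each $u_j$ is standard normal. Given $\nu$, we have $\Pr(u_j>0)=\frac12+\nu\beta$, where
$$\beta=\int_0^\infty\varphi(u)\sin(\omega u)\,du=\frac1\omega\int_0^\infty u\varphi(u)(1-\cos\omega u)\,du .$$
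The last integral is positive, continuous in $\omega$, and tends to $\varphi(0)$. Hence $\beta\asymp1/\omega$.

The first $n$ rounds have sufficient statistics $y_j=u_j+N(0,1)$. Given $\nu$, the density of $y_j$ relative to $N(0,2)$ is $1+\nu e^{-\omega^2/4}\sin(\omega y/2)$. So the laws of these rounds under $\nu=\pm1$ are within total variation $re^{-\omega^2/4}$. Choose $\omega\asymp\sqrt{\log d}$ large enough that this is at most $\beta$.

*Approximating the means.* Let $\mu_a^0$ be the mean PnL of $a$ when all $\theta_j=0$, which is a known function. Let $N_*$ be the fraction of $j\le r$ with $\vartheta_j>0$. Then
$$\mu^0_{a_*}=m_0+\Lambda N_*,\qquad\Lambda=r\alpha/S\asymp1/S,$$
for a known constant $m_0$. Put $\epsilon=\Lambda\beta/4$. For every $a$ we have $|\mu_a-\mu^0_a|\le\frac k{8S}\sum_j|\theta_j|$, and $|\theta_j|\le|\vartheta_j|$. Hence, for $C_2$ large,
$$\mathbb E\big|\Gamma_{A_t}-(\mu^0_{A_t}-\mu^0_{a_*})\big|\le\frac1{4\sqrt n}\le\frac\epsilon4. \tag{10}$$

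*Condition (a) of Lemma 2.* For $t\le n$, let $\hat N$ be the projection of $(\mu^0_{A_t}-m_0)/\Lambda$ onto $[0,1]$. Between $\nu=1$ and $\nu=-1$, the mean of $N_*$ changes by $2\beta$, while the mean of $\hat N$ changes by at most $\beta$. So $\mathbb E|\hat N-N_*|\ge\beta/2$. With (10),
$$\mathbb E|\Gamma_{A_t}|\ge\Lambda\beta/2-\epsilon/4\ge\epsilon .$$

*Condition (b) of Lemma 2.* All allocations have $S$ lots, so we may measure prices relative to $\frac12$. The lots in $a\triangle a_*$ then contribute to $|\mu_a^0-\mu^0_{a_*}|$ as follows.

- Lots of venue $d$ contribute nothing.
- Marginal lots with $|u_j|\le\beta/16$ contribute $\alpha/S$ each. Their expected total is at most $\Lambda\beta/16=\epsilon/4$.
- Other marginal lots contribute $\alpha/S$ each and have $\gamma_e\gtrsim\beta/\sqrt n$. By (4), their total is $\lesssim\alpha\sqrt n\,\Delta_a/\beta$.
- The remaining lots contribute at most $1/(2S)$ each and have $\gamma_e\ge\rho/5$. Their total is $\lesssim\Delta_a$.

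Since $\alpha\sqrt n\gtrsim1$, these bounds and (10) give condition (b) with $K\asymp\alpha\sqrt n/\beta$. Lemma 2 yields
$$D+V\gtrsim\beta^2\min\Big\{\frac{dT}{S\sqrt n},\frac n{S^2}\Big\}\asymp\frac{(dx)^{2/3}}{\log d}.$$

**Putting the terms together.** Averaging (5) over each of the priors gives
$$\mathcal R_S^*(T)\ge c\max\Big\{d,\ d\sqrt x,\ \frac{(dx)^{2/3}}{\log d}\Big\}-\sqrt x-9 .$$
Finally, $\sqrt x\le\frac c2x^{2/3}+C$ and $d^{2/3}\ge\log d$, so the term $\sqrt x$ is absorbed. ∎
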